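# The Exact Generalization Gap in Reparameterizable Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy trained on a fixed set of random seeds tends to score better on those seeds than on new ones. Existing theory bounds this gap from above. We compute it. Consider a smooth, mixing environment with nondegenerate noise, a policy with $m$ parameters, and $n$ training seeds. As $n$ and the horizon grow, at any relative speed, the largest gap in reward per step is

$$\max_\theta\sqrt{2m\,\lambda_+(\theta)\,v(\theta)/n}+o(n^{-1/2}).$$

Here $\lambda_+$ is the positive part of the top Lyapunov exponent of the closed loop, and $v$ measures how quickly two episodes with the same noise accumulate different rewards. Unless $n$ is exponential in the horizon, the empirical maximizer has the gap given by this formula at its own parameter. It behaves as if it had been trained with a bonus for chaos. Longer episodes therefore cannot replace more seeds in a chaotic environment. They can when the closed loop is stable, or when the same MDP is simulated by rejection sampling.

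## 1. Introduction

Agents in reinforcement learning (RL) are often trained on a limited number of seeds or levels, and they overfit to them (A. Zhang et al., 2018; C. Zhang et al., 2018; Cobbe et al., 2019). The effect varies greatly between environments. We would like to know which property of an environment determines its size.

H. Wang et al. (2019) posed this question for *reparameterizable RL*, in which an episode is a deterministic function of the policy and of noise drawn in advance. They separated the *intrinsic* error, due to the finite sample, from the *external* error, due to a change of environment. They attributed both to smoothness. For $m$ parameters and $n$ episodes of length $T$, their intrinsic bound is $\sqrt{m/n}$ times a factor that can grow like $\nu^T$, where $\nu$ is a Lipschitz constant of the closed loop.

An upper bound cannot tell us whether its factors are the causes of overfitting. In this work we prove matching upper and lower bounds, including the constant, for each environment in a broad class. The relevant measure of smoothness turns out to be the Lyapunov exponent. The parameter count is essential. The horizon, the discount and the radius of the parameter set do not enter the formula.

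**Related Work.** Uniform convergence over policies goes back to Kearns et al. (1999) and Ng & Jordan (2000). The latter already obtained bounds polynomial in the horizon and in the logarithm of the Lipschitz constant. They also showed by example that the choice of simulator matters. Recent upper bounds treat language-model policies (Zhu et al., 2026) and diffusion policies (Vu et al., 2026). To our knowledge, the long-horizon value of the gap has not been determined before.

Parmas et al. (2018) observed that chaos makes the fixed-seed objective rough. T. Wang et al. (2023) related the Hölder exponent of the objective to the Lyapunov exponent. Both study optimization. The closest statistical result is due to McGoff & Nobel (2020), who show that a family of deterministic dynamical models has zero Gaussian mean width exactly when it has zero entropy. That equivalence is qualitative.

Our proof borrows several tools. The study of stretching through stationary laws on directions follows Furstenberg & Kifer (1983). Drift inequalities for negative powers of the distance between trajectories follow Baxendale & Stroock (1988); see also Blumenthal et al. (2023). Comparing maxima through a soft maximum and Lindeberg replacement follows Chatterjee (2005a,b). Comparison with a branching random walk is standard for log-correlated fields (Arguin, 2016). The new step is to control the random covariances under the weights that arise during replacement.

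**Our Contributions:**

- An exact formula for the uniform generalization gap, with no restriction linking the horizon to the number of seeds.
- The same formula for the trained policy, and a description of the bias that fixed seeds introduce into training.
- Much smaller gaps for stable closed loops, and for chaotic ones after a change of simulator.

## 2. Notation and Formulation

The state space $\mathcal S$ is a compact smooth submanifold of $\mathbb R^d$, possibly with boundary. The parameter set $\Theta$ is a closed ball in $\mathbb R^m$. A *seed* consists of an initial state $s_0$, with any law, and independent i.i.d. noise variables $\xi_0,\xi_1,\dots$. The episode is

$$s_{t+1}=F(s_t,\theta,\xi_t):=\mathcal T(s_t,\pi(s_t;\theta),\xi_t).$$

The noise of a stochastic policy can be included in $\xi_t$. We write $x=(s,\theta)$ and $\hat F(x,\xi)=(F(s,\theta,\xi),\theta)$.

For a length $T$ and a discount $\gamma\in(0,1]$, define the return and the effective horizon by

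$$R(\theta)=\sum_{t<T}\gamma^t r(s_t),\qquad H=\sum_{t<T}\gamma^t .$$

Given $n$ independent seeds, the test reward per step, the training reward per step and the scaled gap are

$$J(\theta)=\frac{\mathbb E R(\theta)}{H},\qquad \hat J(\theta)=\frac1{nH}\sum_{i=1}^nR^i(\theta),\qquad G=\sqrt n\,(\hat J-J).$$

The trained policy is any $\hat\theta\in\arg\max\hat J$. Limits are taken along arbitrary sequences $(n,T,\gamma)$ with $n\to\infty$ and $H\to\infty$. The environment and $\Theta$ stay fixed. Constants $C$ never depend on $n$, $T$ or $\gamma$.

## 3. Why the Lyapunov Exponent?

This section is informal. Take $\gamma=1$, and suppose nearby trajectories separate like $e^{\lambda t}$. Two parameters at distance $e^{-\lambda t}$ produce almost the same episodes until time $t$, and different episodes afterwards. So $\Theta$ behaves like a tree with $e^{m\lambda t}$ branches at time $t$.

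Apart from a fluctuation shared by all branches, each branch accumulates variance $v/n$ per step. The best branch of such a tree gains $\sqrt{2m\lambda v/n}$ per step. A longer episode averages out more noise, but it creates distinguishable policies just fast enough to cancel the benefit.

A proof has to handle $e^{\Theta(T)}$ policies at once. Standard Gaussian approximations for maxima (Chernozhukov et al., 2013) would require $T$ to be small compared with $n$. We avoid this restriction by using the fact that one seed changes the relative weights of the policies only slowly.

## 4. Main Result

**Assumption 1 (smoothness).** The reward $r$ is Lipschitz. Each $F(\cdot,\cdot,\xi)$ extends to a $C^1$ map on $\mathbb R^d\times\mathbb R^m$, and $K(\xi)=1+\sup\|DF(\cdot,\cdot,\xi)\|$ satisfies $\mathbb EK^2<\infty$.

**Assumption 2 (mixing).** For some $t_0$, the $t_0$-step kernel $Q_\theta(s,\cdot)$ is Lipschitz in $(s,\theta)$ in total variation. Also, $\mathrm{TV}(Q_\theta(s,\cdot),Q_\theta(s',\cdot))\le\alpha$ for some $\alpha\in(0,1)$ and all $s,s',\theta$.

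Each policy then has a unique stationary law $\mu_\theta$. Let $A_t$ be the derivative of $s_t$ with respect to $s_0$ on the tangent space. For $s_0\sim\mu_\theta$, Kingman's theorem gives the almost surely constant *top Lyapunov exponent*

$$\lambda(\theta)=\lim_{t\to\infty} t^{-1}\log\|A_t\|.$$

A perturbation $(w,u)$ of $(s,\theta)$ evolves by $(w,u)\mapsto(\partial_sF\,w+\partial_\theta F\,u,\ u)$. The state together with the line spanned by $(w,u)$ is the *tangent chain*. Two states driven by the same parameter and noise form the *pair chain*.

**Assumption 3 (nondegeneracy).**

- (a) For some $p_0>0$, $\ \sup_{\theta,\,s\ne s'}\mathbb E\big(|s-s'|/|F(s,\theta,\xi)-F(s',\theta,\xi)|\big)^{p_0}<\infty$.
- (b) If $\lambda(\theta)>0$, the tangent chain has a unique stationary law.
- (c) If $\lambda(\theta)>0$, the pair chain has at most one stationary law on $\{s\neq s'\}$.

Part (b) includes the requirement that no parameter is redundant. Section 7 shows that every identifiable smooth system on a torus satisfies all three assumptions after an arbitrarily small random disturbance.

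When $\lambda(\theta)>0$, run the pair chain from any $s_0\ne s_0'$ and put

$$v(\theta)=\lim_{t\to\infty}\frac1{2t}\,\mathbb E\Big(\sum_{j<t}\big(r(s_j)-r(s'_j)\big)\Big)^2 .$$

Lemma 2 shows that the limit exists and does not depend on the starting states. Define

$$\kappa(\theta)=\sqrt{2m\,\lambda(\theta)\,v(\theta)}\ \text{ if }\lambda(\theta)>0,\qquad \kappa(\theta)=0\ \text{ otherwise}.$$

**Theorem 1.** *Under Assumptions 1–3, $\kappa$ is continuous, and the following hold as $n,H\to\infty$.*

*(i) At any relative speed of $n$ and $H$,*

$$\sqrt n\,\sup_{\theta\in\Theta}|\hat J(\theta)-J(\theta)|\ \longrightarrow\ \max_{\theta\in\Theta}\kappa(\theta)\qquad\text{in }L^2 .$$

*(ii) If $\log n=o(H)$, the trained policy satisfies*

$$\hat J(\hat\theta)-J(\hat\theta)=\frac{\kappa(\hat\theta)+o_P(1)}{\sqrt n},$$

$$J(\hat\theta)+\frac{\kappa(\hat\theta)}{\sqrt n}=\max_\theta\Big(J(\theta)+\frac{\kappa(\theta)}{\sqrt n}\Big)-o_P(n^{-1/2}).$$

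A fixed policy has error $O((nH)^{-1/2})$. When $\kappa>0$, the gap of the trained policy exceeds this scale by a factor of order $\sqrt H$. Both $\lambda$ and $v$ are properties of a single policy, so part (ii) expresses the optimism of the training score without reference to the rest of the class, apart from its dimension. Its second equation says that training on fixed seeds adds the bonus $\kappa/\sqrt n$ to the true objective.

The effect can be avoided. Suppose the transition has a density $\psi(y|s,\theta)\le\bar\psi$ with respect to a probability measure, and that $\psi$ is uniformly Lipschitz in $\theta$. The *rejection simulator* uses as noise an i.i.d. sequence $(y_j,u_j)$, with $y_j$ drawn from that measure and $u_j$ independent and uniform on $[0,\bar\psi]$. It moves to the first $y_j$ with $u_j\le\psi(y_j|s,\theta)$. This is correlated sampling (Holenstein, 2007), and it leaves the MDP unchanged.

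**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that either (a) Assumption 3(a) holds and $\lambda(\theta)<0$ for every $\theta$, or (b) the MDP has a density as above and the training episodes use the rejection simulator. Then for all $n,T,\gamma$,*

$$\mathbb E\sup_\theta|\hat J(\theta)-J(\theta)|\le C\Big(\sqrt{\frac{\log(2nH)}{nH}}+\frac1n\Big).$$

Case (a) permits arbitrarily large Lipschitz constants. Case (b) shows that a discontinuous simulator can generalize better than a smooth simulator of the same MDP.

## 5. Bounding Intrinsic Generalization Error

We state the steps here and prove them in the appendix. For a random field $Y$, write $\bar Y=n^{-1/2}\sum_{i\le n}Y^i$, where the $Y^i$ are independent copies.

### 5.1 Reduction to Martingales

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

*(a) $J$ is Lipschitz, uniformly in $T$ and $\gamma$. There is a Lipschitz function $h$ on $\mathcal S\times\Theta$ with*

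$$h(x)-\mathbb Eh(\hat F(x,\xi))=r(s)-\textstyle\int r\,d\mu_\theta. \tag{1}$$

*(b) Put $D(x,\xi)=h(\hat F(x,\xi))-\mathbb Eh(\hat F(x,\cdot))$ and $X(\theta)=\sum_{t<T}\gamma^tD(x_t,\xi_t)$. Then $|R-\mathbb ER-X|\le4\|h\|_\infty$. For finite $I\subset\Theta$,*

$$\big|\mathbb E\max_IG-H^{-1}\mathbb E\max_I\bar X\big|\le C\sqrt{\log(2|I|)}/H.$$

*(c) If $\gamma=1$, every $U\subset\Theta$ has a subset $I$ with $\log|I|\le CT$ and $\mathbb E\sup_UG\le\mathbb E\max_IG+Ce^{-T}$.*

*(d) $\mathbb E\sup_\Theta|G|\le C$ for all $n,T,\gamma$.*

### 5.2 Two Policies on One Seed

Let $z=(x,x')$ with $x\ne x'$. The two parameters may now differ. Let $P$ be the kernel that moves both points with the same noise, and define

$$\rho(z)=|x-x'|,\qquad q(z)=\tfrac12\mathbb E\big(D(x,\xi)-D(x',\xi)\big)^2,\qquad q_L=\sum_{t<L}P^tq .$$

**Lemma 2.** *Under Assumptions 1–3, $v$ is well defined. Fix $\theta_0$ and $\varepsilon>0$. Put $\lambda_0=\max(\lambda(\theta_0),0)$. Put $v_0=v(\theta_0)$ if $\lambda_0>0$, and $v_0=\sup q$ otherwise.*

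*(a) There are $p\in(0,1]$, $L$ and a neighborhood $U$ of $\theta_0$ such that, when both parameters lie in $U$,*

$$P^L\rho^p\le e^{p(\lambda_0+2\varepsilon)L}\rho^p,\qquad q_L\le(v_0+\varepsilon)L .$$

*(b) If $4\varepsilon<\lambda_0$, there are $p\in(0,1]$ and $C_0>0$ with the following property. For every $\Gamma$ there are a neighborhood $U$ of $\theta_0$ and arbitrarily large $L$ such that, when both parameters lie in $U$,*

$$P^L\rho^{-p}\le e^{-p(\lambda_0-2\varepsilon)L}\rho^{-p}+C_0,\qquad q_L\ge(v_0-\varepsilon)L\ \text{ on }\{\rho^{-p}\le\Gamma\}.$$

### 5.3 A Comparison Inequality

Let $I$ be finite. Let $Y_1,\dots,Y_N\in[-B,B]^I$ be martingale differences for a filtration $(\mathcal F_k)$. Let $Y_1',\dots,Y_N'\in[-B,B]^I$ be centered, mutually independent and independent of $\mathcal F_N$. Put $Y=\sum_kY_k$, $Y'=\sum_kY_k'$, and

$$\Delta_k(\theta,\theta')=\tfrac12\mathbb E\big[(Y_k(\theta)-Y_k(\theta'))^2\mid\mathcal F_{k-1}\big]-\tfrac12\mathbb E(Y'_k(\theta)-Y'_k(\theta'))^2 .$$

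Call random probability vectors $\omega_1,\dots,\omega_N$ on $I$ *$b$-slow* if, for some $\sigma$-field $\mathcal G$ independent of $\mathcal F_N$:

- $\omega_1$ is $\mathcal G$-measurable, and $\omega_k$ is $\mathcal G\vee\mathcal F_{k-1}$-measurable;
- $\omega_{k+1}\le e^{4Bb}\omega_k$ in every coordinate.

Write $\langle f\rangle_k=\sum_{\theta,\theta'}\omega_k(\theta)\omega_k(\theta')f(\theta,\theta')$.

**Lemma 3.** *For every $\beta>0$ and either choice of sign,*

$$\pm\big(\mathbb E\max_I\bar Y-\mathbb E\max_I\bar Y'\big)\le\frac{\log|I|}\beta+\frac\beta2\sup_\omega\sum_{k\le N}\mathbb E\langle\pm\Delta_k\rangle_k+\frac{3NB^3\beta^2}{\sqrt n},$$

*where the supremum is over $b$-slow sequences with $b=\beta/\sqrt n$.*

As $n\to\infty$, the weights change at a vanishing rate while trajectories separate at a fixed rate. The estimates of Lemma 2 therefore survive the reweighting, however long the episode is.

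### 5.4 Matching Bounds

The next three lemmas hold under Assumptions 1–3. Neighborhoods are relative to $\Theta$.

**Lemma 4.** *For all $\theta_0$ and $\eta>0$, there is a neighborhood $U$ of $\theta_0$ with $\limsup\mathbb E\sup_UG\le\kappa(\theta_0)+\eta$.*

**Lemma 5.** *For all $\theta_0$ and $\eta>0$, there is a neighborhood $U$ of $\theta_0$ such that $\liminf\mathbb E\sup_{\mathcal C}G\ge\kappa(\theta_0)-\eta$ for every deterministic sequence of cubes $\mathcal C\subset U$ whose side $\delta$ satisfies $\log(1/\delta)=o(H)$.*

Thus the whole gap is already present in a cube of side $e^{-o(H)}$. Shrinking the parameter ball around a given policy by a polynomial factor does not remove it.

**Lemma 6.** *For every $U\subset\Theta$, $\ \mathrm{Var}(\sup_UG)\le C(H^{-1}+n^{-1/2})$.*

## 6. Bounding External Generalization Error

The external error follows from (1) by the usual simulation-lemma argument (Kearns & Singh, 2002). Suppose the test environment has any initial law and a transition $F'$ into $\mathcal S$ with $|F'-F|\le\zeta$. Replacing $F$ by $F'$ in (1) changes the left side by at most $\mathrm{Lip}(h)\zeta$. Summing along an episode as in Appendix A gives

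$$\sup_\theta|J'(\theta)-J(\theta)|\le\mathrm{Lip}(h)\,\zeta+4\|h\|_\infty/H .$$

So neither kind of error grows with the horizon.

## 7. Examples

Let $\mathbb T^k$ be the torus of period $2\pi$, embedded by $\phi(s)=(\cos s_j,\sin s_j)_{j\le k}$. All noise variables below have independent standard normal entries.

**Proposition 1.** *Let $r$ be Lipschitz and nonconstant. Each model below satisfies Assumptions 1–3, and has $v(\theta)>0$ whenever $\lambda(\theta)>0$.*

*(i) Any system with a small disturbance. On $\mathbb T^k$, let*

$$F=f(s,\theta)+\sigma_1\xi+\sigma_2\,\Xi\,\phi(s),$$

*where $\sigma_1,\sigma_2>0$ and $\Xi\in\mathbb R^{k\times2k}$ is part of the noise. Here $f$ is any $C^1$ map with $\partial_\theta f(\cdot,\theta)u\not\equiv0$ for all $\theta$ and all $u\neq0$.*

*(ii) A controlled kicked rotor with additive noise. On $\mathbb T^2$, with $s=(\varphi,y)$ and $\sigma>0$, let*

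$$F=\big(\varphi+y+g(\varphi,\theta),\ y+g(\varphi,\theta)\big)+\sigma\xi .$$

*Here $g$ is $C^1$, and is real analytic in $\varphi$ with least period $2\pi$. For $u\ne0$, the function $\partial_\theta g\cdot u$ is never a constant multiple of $\partial_\varphi g$. In this model $\lambda(\theta)>0$ for every $\theta$.*

An instance of (ii) is $g=\sin\varphi+\sum_{j\le m}\theta_j\sin((j+1)\varphi)$. For $H\ge n^2$ its gap is of exact order $n^{-1/2}$ by Theorem 1. Under the rejection simulator the same MDP has gap $O(1/n)$ by Theorem 2.

## 8. Discussion and Future Work

Theorem 1 is asymptotic, with $m$ fixed and no rate of convergence. It requires a compact state space and a $C^1$ closed loop. Extending it to $m$ growing with $n$ is a natural next step. Part (ii) concerns the global maximizer, and we do not determine how much of the gap a particular optimizer realizes.

The lower bound uses finely tuned parameters, and the proof quantifies this. If $\gamma=1$ and $\theta$ is restricted to the grid $e^{-aT}\mathbb Z^m$ with $a>0$, part (i) holds with $\lambda$ replaced by $\min(\lambda,a)$. See the end of Appendix E.

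---

The appendices use symmetrization, contraction, Dudley's bound and the Efron–Stein inequality (Boucheron et al., 2013). They also use that the expected maximum of $j$ centered sub-Gaussian variables with variance proxy $\sigma^2$ is at most $\sigma\sqrt{2\log j}$.

## A. Proof of Lemma 1

**(a)** Let $P_\theta$ be the one-step kernel. Write $t=jt_0+i$ with $i<t_0$. By Assumption 1, $f_\theta=P_\theta^ir$ is Lipschitz in $(s,\theta)$. We have

$$P^t_\theta r-P^t_{\theta'}r=Q_{\theta'}^j(f_\theta-f_{\theta'})+\sum_{l<j}Q_{\theta'}^l(Q_\theta-Q_{\theta'})Q_\theta^{j-1-l}f_\theta .$$

Each $Q$ contracts oscillations by $\alpha$, and $\|(Q_\theta-Q_{\theta'})f\|_\infty\le C|\theta-\theta'|\operatorname{osc}f$. So this difference has supremum norm at most $C|\theta-\theta'|$, which proves the claim about $J$. Its oscillation is at most $C(j+1)\alpha^j|\theta-\theta'|$. Also, $P_\theta^tr$ is $C\alpha^j$-Lipschitz in $s$.

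Hence, for a fixed state $s^*$, the series $h(s,\theta)=\sum_t(P_\theta^tr(s)-P_\theta^tr(s^*))$ defines a Lipschitz function. Telescoping gives (1).

**(b)** By (1),

$$r(s_t)-\textstyle\int r\,d\mu_\theta=D(x_t,\xi_t)+h(x_t)-h(x_{t+1}).$$

The sum $\sum_{t<T}\gamma^t(h(x_t)-h(x_{t+1}))$ equals $h(x_0)$ minus a convex combination of values of $h$. It is therefore bounded by $2\|h\|_\infty$, and by $4\|h\|_\infty$ after centering. The sub-Gaussian maximal inequality gives the second claim.

**(c)** Let $I$ be a maximal $\delta$-separated subset of $U$, where $\delta=(e^2\,\mathbb EK^2)^{-T}$. Then $\log|I|\le CT$. The function $R/T$ is Lipschitz in $\theta$ with constant $C\prod_{t<T}K(\xi_t)$. Symmetrize and apply Dudley's bound conditionally on the seeds:

$$\mathbb E\sup_{|\theta-\theta'|\le\delta}|G(\theta)-G(\theta')|\le C(\mathbb EK^2)^{T/2}\int_0^\delta\sqrt{\log(C/t)}\,dt\le C(\mathbb EK^2)^{T/2}\sqrt\delta=Ce^{-T}.$$

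**(d)** If $\gamma=1$, each $\bar X(\theta)$ is sub-Gaussian with proxy $CT$ by Azuma's inequality. Apply (b) and (c) to $\pm r$.

For general $\gamma$, put $c_\tau=\gamma^{\tau-1}-\gamma^\tau$ for $\tau<T$ and $c_T=\gamma^{T-1}$. Let $G^{(\tau)}$ be the undiscounted scaled gap at length $\tau$. Then

$$G=\sum_{\tau=1}^T\frac{c_\tau\tau}H\,G^{(\tau)},\qquad\sum_\tau c_\tau=1,\qquad\sum_\tau c_\tau\tau=H. \tag{2}$$

This is a convex combination, so the bound carries over. ∎

## B. Proof of Lemma 2

**A compact space of pairs.** Let $\mathcal Z$ be the closure of $\{(x,x',[x'-x]):x\neq x'\}$, where $[\cdot]$ denotes a line in $\mathbb R^{d+m}$. The added points are $(x,x,[w,u])$ with $w$ tangent to $\mathcal S$. For $z=(x,x',[e])$ with $|e|=1$, put

$$\bar A=\int_0^1D\hat F(x+\tau(x'-x),\xi)\,d\tau,\qquad\ell(z,\xi)=\log|\bar Ae| .$$

Move $z$ to $(\hat F(x,\xi),\hat F(x',\xi),[\bar Ae])$. When $x\ne x'$ this is the kernel $P$, and the new distance is $\rho_1=e^\ell\rho$. When $x=x'$ it is the tangent chain.

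Clearly $e^\ell\le K$. For $x\ne x'$, let $a=|F(s,\theta,\xi)-F(s',\theta,\xi)|/|s-s'|$, with $a=1$ if $s=s'$. Then $\rho_1\ge|\theta-\theta'|$ and $\rho_1\ge a|s-s'|-K|\theta-\theta'|$. It follows that $e^{-\ell}\le1+2K/a$. By Assumption 3(a) and Cauchy–Schwarz, for some $p_1>0$,

$$\sup_z\mathbb Ee^{p_1|\ell(z,\xi)|}<\infty. \tag{3}$$

Fatou's lemma extends (3) to all of $\mathcal Z$. In particular $\bar Ae\ne0$ almost surely. So $P$ is a Feller kernel on the compact space $\mathcal Z$. The function $q$ is continuous, and so is $\bar\ell(z)=\mathbb E\ell(z,\xi)$ by uniform integrability.

Write $W_L=\sum_{t<L}\ell(z_t,\xi_t)$. We use two facts.

*Averaging.* For any $z_j$ and $L_j\to\infty$, every weak limit point of $L_j^{-1}\sum_{t<L_j}P^t(z_j,\cdot)$ is stationary. This is the Krylov–Bogolyubov argument.

*Moments.* Fix $L$ and a sign. If $\mathbb E_z(\pm W_L)\le cL$ on a set, then $\mathbb E_ze^{\pm pW_L}\le e^{p(c+\varepsilon)L}$ on that set for all small $p>0$. Indeed, (3) and the Markov property give $\mathbb E_ze^{\pm pW_L}\le1+pcL+C_Lp^2$.

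**Stationary laws at $\theta_0$.** Let $\mathcal Z_0$ be the set where both parameters equal $\theta_0$. It splits into three invariant sets:

$$\mathcal O=\{x\ne x'\},\qquad\mathcal D_0=\{x=x',\,u=0\},\qquad\mathcal D_1=\{x=x',\,u\ne0\}.$$

Under an ergodic stationary law, $W_t/t\to\int\bar\ell$ by Birkhoff's theorem.

- On $\mathcal O$, $W_t=\log\rho(z_t)-\log\rho(z_0)$. Stationarity gives $W_t/t\to0$ in probability.
- On $\mathcal D_1$, $W_t=\log|u_0|-\log|u_t|$, where $u_t$ is the parameter component of the unit direction. Again the limit is $0$.
- On $\mathcal D_0$, $W_t\le\log\|A_t\|$ and $s_0\sim\mu_{\theta_0}$. The limit is at most $\lambda(\theta_0)$.

So every stationary law on $\mathcal Z_0$ has $\int\bar\ell\le\lambda_0$.

We claim that *if $\mathcal D_0$ has only one stationary law, then its integral $c=\int\bar\ell$ equals $\lambda(\theta_0)$.* By Averaging and Moments, there are $L$ and $p\le 1$ with $\mathbb E|A_{kL}w|^p\le e^{p(c+2\varepsilon)kL}$ for all $k$ and all unit tangent vectors $w$. Summing over an orthonormal basis bounds $\mathbb E\|A_{kL}\|^p$ by $d$ times this quantity. Markov's inequality gives $\lambda(\theta_0)\le c+2\varepsilon$. This holds for every $\varepsilon$, which proves the claim.

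**Part (b).** The set $\mathcal D_0$ is compact and invariant, so it carries the unique stationary law of Assumption 3(b). By the claim and Averaging, some $L_1$ satisfies $\mathbb E_zW_{L_1}>(\lambda_0-\varepsilon)L_1$ on $\mathcal D_0\cup\mathcal D_1$. By continuity and compactness, this persists when $\rho(z)$ is below some positive threshold and the parameters are near $\theta_0$.

Put $V=\rho^{-p}$ with $p$ small. Use Moments below the threshold and (3) above it. For parameters near $\theta_0$ we get

$$P^{L_1}V\le e^{-p(\lambda_0-2\varepsilon)L_1}V+C.$$

Iteration gives the first inequality of (b) for all multiples $L$ of $L_1$, with one constant $C_0$. It also gives $P^tV\le C(V+1)$ for all $t$.

Now let $V(z_j)\le\Gamma$, let the parameters of $z_j$ tend to $\theta_0$, and let $L_j\to\infty$. Any limit law from Averaging has $\int V<\infty$ by lower semicontinuity, so it is carried by $\mathcal O$. By Assumption 3(c) it is always the same law $\mu^{(2)}$. Hence

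$$q_{L_j}(z_j)/L_j\to\textstyle\int q\,d\mu^{(2)}. \tag{4}$$

The reward difference in the definition of $v$ is a martingale with second moment $2q_t(z)$, plus a bounded term. So (4) shows that $v(\theta_0)$ exists and equals $\int q\,d\mu^{(2)}$. Since the sequence in (4) was arbitrary, the second inequality of (b) holds for all small $U$ and large $L$.

**Part (a).** The function $q$ vanishes on $\{x=x'\}$. So every stationary law on $\mathcal Z_0$ has $\int q\le v_0$ as well as $\int\bar\ell\le\lambda_0$. Apply Averaging along shrinking neighborhoods. It gives $U$ and $L$ with $q_L\le(v_0+\varepsilon)L$ and $\mathbb E_zW_L\le(\lambda_0+\varepsilon)L$ for parameters in $U$. Moments completes the proof. ∎

## C. Proof of Lemma 3

Let $\Psi(y)=\log\sum_{\theta\in I}e^{by(\theta)}$. For $y=\sqrt n\,\bar Y$,

$$\max\bar Y\le\Psi(y)/\beta\le\max\bar Y+\beta^{-1}\log|I|,$$

and the same holds for $\bar Y'$.

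Replace the $n$ copies of $Y'$ by copies of $Y$, one at a time. In one replacement, let $O$ be the sum of the other $n-1$ fields, and put

$$Z_k=O+\sum_{j<k}Y_j+\sum_{j>k}Y_j' .$$

The expected change in $\Psi$ is $\sum_k\mathbb E[\Psi(Z_k+Y_k)-\Psi(Z_k+Y_k')]$.

Let $\omega_k\propto e^{bZ_k}$ and $\mathcal G=\sigma(O,Y_1',\dots,Y_N')$. Since $\|Z_{k+1}-Z_k\|_\infty\le2B$, these weights are $b$-slow. For $\|y\|_\infty\le B$, Taylor's formula gives

$$\Psi(Z_k+y)-\Psi(Z_k)=b\sum_\theta\omega_k(\theta)y(\theta)+\frac{b^2}4\big\langle(y(\theta)-y(\theta'))^2\big\rangle_k+\mathrm{err}.$$

Here $|\mathrm{err}|\le\frac43b^3B^3$, because the third derivative is $b^3$ times a third central moment of $y$.

For $y=Y_k$, condition on $\mathcal G\vee\mathcal F_{k-1}$. For $y=Y_k'$, use its independence from $Z_k$. Both linear terms have mean zero. The expected change is therefore $\frac{b^2}2\sum_k\mathbb E\langle\Delta_k\rangle_k$, with error at most $3Nb^3B^3$. Sum over the $n$ replacements and divide by $\beta$. ∎

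## D. Proof of Lemma 4

In this proof and the next, let $\mathcal F_k=\sigma(s_0,\xi_t:t<kL)$ and

$$Y_k(\theta)=\sum_{t=(k-1)L}^{kL-1}\gamma^tD(x_t,\xi_t).$$

For $\theta\ne\theta'$, let $z_t$ be the pair of their trajectories on one seed, so that $\rho(z_0)=|\theta-\theta'|$. Orthogonality of martingale increments gives

$$\tfrac12\mathbb E\big[(Y_k(\theta)-Y_k(\theta'))^2\mid\mathcal F_{k-1}\big]=\sum_{t<L}\gamma^{2((k-1)L+t)}P^tq(z_{(k-1)L}). \tag{5}$$

The block length $L$, the bound $B$ and the number $\beta$ are fixed before taking limits, so $b\to0$.

First let $\gamma=1$. Fix $\varepsilon$, take $p,L,U$ from Lemma 2(a), and take $I\subset U$ from Lemma 1(c). Put $N=\lfloor T/L\rfloor$. The last incomplete block is bounded and centered, so it can be discarded as in Lemma 1(b). Thus

$$\mathbb E\sup_UG\le T^{-1}\mathbb E\max_I\bar Y+o(1).$$

At level $k$, partition $\mathbb R^m$ into dyadic cubes whose side is the largest power of $2$ not exceeding $e^{-(\lambda_0+3\varepsilon)Lk}$. Give each cube at each level an independent random sign. Let $Y_k'(\theta)$ be $\sqrt{(v_0+\varepsilon)L}$ times the sign of the level-$k$ cube containing $\theta$.

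For parameters in different cubes, (5) and Lemma 2(a) give $\Delta_k\le0$. For parameters in the same cube, $\Delta_k\le C\rho(z_{(k-1)L})^p$. This is because $h$ is Lipschitz, so $q_L\le C\rho^2$, and $\rho$ is bounded.

For slow weights, $\omega_k\le e^{4Bbk}\omega_1$, and $\omega_1$ is independent of the seed. Lemma 2(a) then yields

$$\mathbb E\langle\Delta_k\rangle_k\le Ce^{8Bbk}\,e^{p(\lambda_0+2\varepsilon)Lk}\,e^{-p(\lambda_0+3\varepsilon)Lk}\le Ce^{-p\varepsilon Lk/2}$$

for large $n$. This is summable in $k$. Lemma 3 gives

$$\limsup T^{-1}\big(\mathbb E\max\bar Y-\mathbb E\max\bar Y'\big)\le C/\beta$$

for every $\beta$, so the left side is at most $0$.

The partitions are nested, so $\bar Y'$ consists of at most $Ce^{m(\lambda_0+3\varepsilon)T}$ distinct variables. Each is sub-Gaussian with proxy $(v_0+\varepsilon)T$. Therefore

$$\limsup\mathbb E\sup_UG\le\sqrt{2m(\lambda_0+3\varepsilon)(v_0+\varepsilon)},$$

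which is at most $\kappa(\theta_0)+\eta$ for small $\varepsilon$.

For general $\gamma$, use (2). For fixed $\tau_0$, the lengths $\tau\le\tau_0$ have total weight at most $\tau_0/H$, so they are negligible by Lemma 1(d). Apply the undiscounted bound to the remaining lengths and let $\tau_0\to\infty$. ∎

## E. Proof of Lemma 5

Since $\mathbb EG=0$, we may assume $\lambda_0>0$. Fix $\varepsilon<\min(1,\lambda_0/4)$. Take $p$ and $C_0$ from Lemma 2(b), and set $V=\rho^{-p}$ and $\Gamma=4C_0/\varepsilon^3$. Then take $U$ and $L$ from that lemma.

Let $M$ be the largest even integer not exceeding $e^{(\lambda_0-3\varepsilon)L}$. We choose $L$ so large that:

- $e^{-p\varepsilon L}\le1/4$;
- the expected maximum of $(M/2)^m$ independent standard normals exceeds $\sqrt{2m(\lambda_0-4\varepsilon)L}$.

The second choice is possible because the expected maximum of $j$ such variables is asymptotic to $\sqrt{2\log j}$.

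**A tree of parameters.** Put $N=\lfloor\min(T,H/\varepsilon)/L\rfloor$. In coordinates where $\mathcal C=[0,\delta]^m$, let

$$I=\Big\{\delta\sum_{j=1}^Na_jM^{-j}:\ a_j\in\{0,2,\dots,M-2\}^m\Big\}.$$

Then $\log|I|\le m\lambda_0H/\varepsilon$. If $j=j(\theta,\theta')$ is the first digit at which two points differ, then $|\theta-\theta'|\ge\delta M^{-j}$.

By conditional Jensen, stopping the martingales at time $NL$ cannot increase their expected maximum. With Lemma 1(b), this gives

$$\mathbb E\sup_{\mathcal C}G\ge H^{-1}\mathbb E\max_I\bar Y-o(1). \tag{6}$$

Put $v'=\max(v_0-\varepsilon,0)$. Let $Y_k'(\theta)$ be $\gamma^{kL}\sqrt{v'L}$ times an independent random sign attached to the prefix $(a_1,\dots,a_k)$. We have $\Delta_k(\theta,\theta)=0$. For $\theta\neq\theta'$, (5) and Lemma 2(b) give

$$-\Delta_k\le\gamma^{2kL}v_0L\;\mathbf 1\{j\le k,\ V(z_{(k-1)L})>\Gamma\}. \tag{7}$$

**Separation under slow weights.** For any slow sequence, define

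$$\Lambda_k=\mathbb E\big\langle\mathbf 1\{\theta\ne\theta'\}\,M^{-p(j-k)_+}\,V(z_{(k-1)L})\big\rangle_k .$$

The spacing of $I$ gives $\Lambda_1\le(M/\delta)^p$. When $k$ increases by one, the factor $M^{-p(j-k)_+}$ grows by at most $M^p$ and stays at most $1$.

Bound $\omega_{k+1}$ by $e^{4Bb}\omega_k$, and then condition on $\mathcal G\vee\mathcal F_{k-1}$. Once $e^{8Bb}\le2$, Lemma 2(b) gives

$$\Lambda_{k+1}\le e^{8Bb}\big(M^pe^{-p(\lambda_0-2\varepsilon)L}\Lambda_k+C_0\big)\le\tfrac12\Lambda_k+2C_0 .$$

Hence $\Lambda_k\le2^{1-k}(M/\delta)^p+4C_0$.

By Markov's inequality, the indicator in (7) has expected weight at most $\min(1,\Lambda_k/\Gamma)$. Since $L\sum_{k\le N}\gamma^{kL}\le H$,

$$\sum_k\mathbb E\langle-\Delta_k\rangle_k\le v_0\varepsilon^3H+C\big(1+|\log\delta|\big)=v_0\varepsilon^3H+o(H).$$

Lemma 3 with $\beta=\varepsilon^{-2}$ now gives

$$\mathbb E\max\bar Y\ge\mathbb E\max\bar Y'-(m\lambda_0+v_0)\varepsilon H-o(H). \tag{8}$$

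**The maximum on the tree.** Descend from the root, always choosing the child with the largest increment of $\bar Y'$. Each node has $(M/2)^m$ children. Their increments are independent of each other and of the earlier levels. By the central limit theorem and uniform integrability, for large $n$,

$$\mathbb E\max\bar Y'\ge\sqrt{2m(\lambda_0-4\varepsilon)v'}\;L\sum_{k=1}^N\gamma^{kL}. \tag{9}$$

Put $t_1=(N+1)L$. Then $L\sum_{k\le N}\gamma^{kL}\ge\sum_{t<t_1}\gamma^t-L$. If $t_1\ge T$, this is at least $H-L$. Otherwise $t_1>H/\varepsilon$ and $t_1\gamma^{t_1}\le H$. So $\gamma^{t_1}\le\varepsilon$, and the omitted tail is at most $\varepsilon H$. In both cases $L\sum_{k\le N}\gamma^{kL}\ge(1-\varepsilon)H-L$.

Combining (6), (8) and (9),

$$\liminf\mathbb E\sup_{\mathcal C}G\ge(1-\varepsilon)\sqrt{2m(\lambda_0-4\varepsilon)v'}-(m\lambda_0+v_0)\varepsilon .$$

Take $\varepsilon$ small. ∎

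*Finite precision.* For the grid of Section 8, Appendix D has at most $Ce^{maT}$ distinct variables, in addition to the bound used there. In the present proof, use $\min(\lambda_0,a)$ in the choice of $M$, take a fixed interior cube, and round $I$ to the grid. For large $T$ this reduces distances by at most a factor of two, which only changes the bound on $\Lambda_1$. Both bounds then hold with $\min(\lambda_0,a)$ in place of $\lambda_0$.

## F. Proof of Lemma 6

By continuity we may take $U$ closed. Let $f_\theta=(R(\theta)-\mathbb ER(\theta))/H$. It is bounded, and $\mathbb Ef_\theta^2\le C/H$ by Lemma 1(b).

Apply the one-sided Efron–Stein inequality, bounding each decrease by its value at the maximizer for the original sample:

$$\mathrm{Var}\big(\sup_UG\big)\le2\sup_\theta\mathbb Ef_\theta^2+\mathbb E\sup_\theta\Big(\frac1n\sum_i(f^i_\theta)^2-\mathbb Ef_\theta^2\Big).$$

By symmetrization, contraction and desymmetrization, the last term is at most $Cn^{-1/2}\,\mathbb E\sup|G|$. Lemma 1(d) finishes the proof. ∎

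## G. Proof of Theorem 1

**Continuity.** Let $U$ be open and satisfy Lemmas 4 and 5 at $\theta_0$. For $\theta_1\in U$, choose a fixed cube inside both $U$ and the corresponding neighborhood of $\theta_1$. Applying both lemmas to this cube gives $|\kappa(\theta_1)-\kappa(\theta_0)|\le2\eta$.

**(i)** Cover $\Theta$ by finitely many such neighborhoods and apply Lemmas 4 and 6. Since $\eta$ is arbitrary,

$$\sup_\theta\,(G(\theta)-\kappa(\theta))_+\to0\quad\text{in }L^2. \tag{10}$$

Lemmas 5 and 6 at a maximizer of $\kappa$ give the matching lower bound. So $\sup G\to\max\kappa$ in $L^2$. Replacing $r$ by $-r$ leaves $\kappa$ unchanged, which handles $\sup(-G)$.

**(ii)** Let $J^*=\max(J+\kappa/\sqrt n)$, attained at $\theta^\circ$. It suffices to argue along subsequences on which $\theta^\circ$ converges.

Choose a cube $\mathcal C\subset\Theta$ of side $c/n$ within distance $1/n$ of $\theta^\circ$. Lemma 5 applies because $\log n=o(H)$. Together with Lemma 6 and continuity, it gives $\sup_{\mathcal C}G\ge\kappa(\theta^\circ)-o_P(1)$. Since $J$ is uniformly Lipschitz, this and (10) yield

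$$J^*-o_P(n^{-1/2})\le\sup_{\mathcal C}\hat J\le\hat J(\hat\theta)\le J(\hat\theta)+\frac{\kappa(\hat\theta)}{\sqrt n}+o_P(n^{-1/2})\le J^*+o_P(n^{-1/2}).$$

Both assertions follow. ∎

## H. Proof of Theorem 2

Fix $\theta$ and let $d_t=\sup_{|\theta'-\theta|\le\delta}|s_t(\theta')-s_t(\theta)|$. Call a seed *bad for $\theta$* if $\max_{t<T}d_t>\sqrt\delta$. We first show that, for some $p\in(0,1]$ and all small $\delta$,

$$\mathbb P(\text{bad for }\theta)\le CT\delta^{p/2}. \tag{11}$$

**Case (a).** By Appendix B, every stationary law on the compact set $\{x=x',u=0\}\subset\mathcal Z$ has $\int\bar\ell<0$. These laws form a compact set, so the bound is uniform. Averaging, Moments and summation over a basis give $L$ and $p$ with $\mathbb E\|A_L\|^p\le1/4$ for all $(s,\theta)$.

Let $\Lambda$ be the largest factor by which $L$ steps under $\theta$ stretch the distance from $s$ to a state within distance $\eta$. As $\eta\to0$, the quantity $\sup_{s,\theta}(\Lambda-\|A_L\|)_+$ tends to $0$. It is dominated by the product of $K(\xi_t)$ over the block. So $\mathbb E\Lambda^p\le1/2$ for a small fixed $\eta$.

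While $d_{kL}\le\eta$, we have $d_{(k+1)L}\le\Lambda d_{kL}+\delta\prod K(\xi_t)$. Inside a block, $d_t\le(d_{kL}+\delta)\prod K(\xi_t)$. Induction gives

$$\mathbb E\big[d_t^p\,;\ d_{jL}\le\eta\text{ for all }j<\lfloor t/L\rfloor\big]\le C\delta^p .$$

For $\sqrt\delta\le\eta$, apply Markov's inequality at the first $t$ with $d_t>\sqrt\delta$ and sum over $t$. This gives (11).

**Case (b).** From a common state, all parameters within $\delta$ of $\theta$ accept the same proposal unless some proposal examined by $\theta$ has $|u_j-\psi(y_j|s,\theta)|\le C\delta$. The expected number of examined proposals is $\bar\psi$. So this event has probability $O(\delta)$ per step, and (11) follows.

**Conclusion.** Let $\gamma=1$ and $\delta=(C'nT)^{-4/p}$, with $C'$ so large that $n\,\mathbb P(\text{bad})\le\delta^{p/4}$. Take a $\delta$-net of size $C\delta^{-m}$, and let $j=\lceil4(m+1)/p\rceil$. The probability that some net point has at least $j$ bad seeds is at most $C\delta^{-m}\delta^{jp/4}\le C\delta$.

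Outside this event, $\hat J-J$ differs from its value at the nearest net point by at most $C(\sqrt\delta+j/n)$. At each net point it is sub-Gaussian with proxy $C/(nT)$. This follows from Lemma 1(b) and depends only on the MDP. The maximal inequality proves the theorem for $\gamma=1$.

For general $\gamma$, use (2) and the bound $\sum_\tau c_\tau\sqrt{\tau\log(2n\tau)}\le\sqrt{H\log(2nH)}$, which follows from Cauchy–Schwarz and Jensen. ∎

## I. Proof of Proposition 1

Assumption 1 is immediate. In both models the transition law is a wrapped Gaussian of fixed variance, which gives Assumption 2.

**A criterion for Assumption 3(b).** Given Assumption 3(a) and $\lambda(\theta)>0$, it suffices to check two conditions:

1. The chain on $\mathcal D_0$ has a unique stationary law.
2. For no $u\neq0$ is there a measurable vector field $\chi$ with $\chi(F(s,\theta,\xi))=\partial_sF\,\chi(s)+\partial_\theta F\,u$ almost surely, where $s\sim\mu_\theta$.

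Under condition 1, the claim in Appendix B, Averaging and Moments give $|A_tw|\to\infty$ in probability for every $s$ and $w\ne0$. An ergodic stationary law on $\mathcal D_1$ would give a stationary law of $(s,w)$ for some fixed $u\ne0$. Draw $w$ and $\tilde w$ independently from it given $s$, and run both with the same noise. Both sequences are tight, and their difference is $A_t(w-\tilde w)$. So $w=\tilde w$ almost surely. Then $w=\chi(s)$ for some $\chi$, contrary to condition 2.

**Model (i).** Each coordinate of $F(s)-F(s')$ is a wrapped Gaussian with standard deviation $\sigma_2|\phi(s)-\phi(s')|$. This gives 3(a) with $p_0=1/2$. For $s\neq s'$, the pair $(F(s),F(s'))$ has a positive density, which gives 3(c).

For $w\ne0$, the pair $(F(s),\partial_sF\,w)$ has a positive density, because $D\phi(s)w$ is nonzero and orthogonal to $\phi(s)$. This gives condition 1. A law with a density gives zero mass to a graph, so a field $\chi$ as in condition 2 would vanish almost everywhere. That would force $\partial_\theta f\,u\equiv0$.

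**Model (ii).** The maps are area-preserving diffeomorphisms with uniformly Lipschitz inverses, which gives 3(a). Their derivative is

$$M(c)=\begin{pmatrix}1+c&1\\c&1\end{pmatrix},\qquad c=\partial_\varphi g .$$

After the first step, $\varphi$ has a positive density given the past. So $c$ has a density that is positive on an interval around $0$. This interval contains values for which $M(c)$ is hyperbolic, and values for which it is conjugate to an irrational rotation.

Using the rotation, the chain reaches every open set of directions with positive probability. One more step sends $(1,t)$ to $(1+t+c,t+c)$, which has a positive density on an arc. These arcs cover all directions but one. So the chain on $\mathcal D_0$ is irreducible with respect to Lebesgue measure, which gives condition 1. In condition 2 the right side does not depend on $\xi$, so $\chi$ is constant. The second coordinate then reads $\partial_\theta g\cdot u=-\chi_1\partial_\varphi g$, which is excluded.

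To show $\lambda>0$, we use the criterion of Ledrappier (1986) and Carverhill (1987): if the extreme Lyapunov exponents of an i.i.d. composition of diffeomorphisms coincide, there is a measurable family of laws $\eta_s$ on directions with $(\partial_sF)_*\eta_s=\eta_{F(s,\theta,\xi)}$ almost surely. Since $\det M=1$, this would apply if $\lambda\le0$. The additive noise makes $\eta_s$ constant, and hence invariant under every $M(c)$ in the interval. A hyperbolic matrix forces it to be atomic, while an irrational rotation forbids atoms. So $\lambda>0$.

For 3(c), the difference $(a,b)=s'-s$ moves to $(a+b+e,\ b+e)$, where $e=g(\varphi+a)-g(\varphi)$. For $a\ne0$, $e$ is a nonconstant analytic function of $\varphi$ with mean zero. After the first step it therefore has a conditional density, positive near $0$. If $a=0$, the next value of $a$ is nonzero. Two successive values of $a$ determine $b$, so the pair has a density after four steps. Every stationary law off the diagonal is thus absolutely continuous.

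Lebesgue measure is stationary, so it remains to show that it is ergodic. Because of the additive noise, an invariant indicator $E$ depends only on $(a,b)$. It satisfies $E(a,b)=E(a+b+e,b+e)$ for almost all $(a,b)$ and almost all small $e$. For fixed $a$, the right side depends only on $b+e$, so $E(a,b)=E(a)$. Then $E(a)=E(a+b+e)$ almost everywhere, so $E$ is constant.

**Positivity of $v$.** If $v(\theta)=0$, then $h(F(s),\theta)-h(F(s'),\theta)$ does not depend on the noise, for $\mu^{(2)}$-almost every pair. In both models $\mu^{(2)}$ has a positive density. Varying the additive noise shows that $h(\cdot+a,\theta)-h(\cdot,\theta)$ is constant for almost every shift $a$. Its mean over the torus is zero, so $h(\cdot,\theta)$ is constant. By (1), $r$ is constant, a contradiction. ∎
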